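\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ups}{\Upsilon}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Annealed Metropolis--Hastings Is Bayes-Optimal up to the Dynamical Threshold in the Gaussian Linear Model with Positive Finite-State Markov Priors}
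\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when the Metropolis--Hastings algorithm attains the minimum mean square error (MMSE) and the free energy of a linear model. The matrix is i.i.d.\ Gaussian, and the source is a known finite-state Markov or hidden Markov process with positive transition probabilities. Let $s_{\rm d}$ be the signal-to-noise ratio (SNR) at which the replica equation first ceases to have a unique stable solution. Below $s_{\rm d}$, we prove that an annealed single-site chain, started from the prior, computes the posterior mean and the free energy to any fixed accuracy per coordinate in $O(n)$ steps, where $n$ is the signal length. Its law is then within relative entropy $\eps n$ of the posterior. This holds although the chain without annealing can take exponential time to mix in the same range. For almost every SNR, we also determine the error of the time average of a chain started from an exact posterior sample, on all time scales from $O(n)$ to $e^{cn}$. If a separate solution of the replica equation appears at $s_{\rm d}$, this error exceeds the MMSE for almost every SNR just above $s_{\rm d}$. The main tool is a family of Pythagorean identities for approximate message passing started from any locally stationary distribution.
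\end{abstract}

\section{Introduction}
A linear model produces $m$ noisy measurements $Y=\sqrt s\,AX+W$ of a signal $X\in\R^n$. When $X$ is a Markov chain, or is emitted by one, the posterior combines local interactions from the source with dense interactions from the matrix. The standard general-purpose tool for such a distribution is the Metropolis--Hastings (MH) algorithm. Truong \cite{Truong} compared replica predictions for this model with MH simulations and raised the question of whether the algorithm is optimal. We study this question for Gaussian matrices and finite-state sources with positive transitions, in the limit $n/m\to\beta$. Up to the first phase transition of the replica equation, the answer is yes once the chain is annealed.

\subsection{Related Work}
The replica formula for i.i.d.\ sources is due to Tanaka \cite{Tanaka} and to Guo and Verd\'u \cite{GV}. It was proved, under regularity conditions, in \cite{RP,BMDK}. Replica calculations for sources with memory appear in \cite{TK,Truong}. Schniter \cite{Schniter} introduced turbo approximate message passing (AMP) for such sources. State evolution for AMP was proved in \cite{Bolthausen,BM} and extended to nonseparable denoisers in \cite{MRB,BMN}.

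Less is known about Markov chain Monte Carlo when $m$ is proportional to $n$. Fan et al.\ \cite{Fan} showed, for i.i.d.\ priors, that Langevin dynamics reaches the replica fixed point when the posterior satisfies a log-Sobolev inequality. They verified that inequality under log-concavity, high noise or large sample size. Samplers that run AMP inside stochastic localization were analyzed in \cite{MW,CYL}. In particular, \cite{CYL} treats i.i.d.\ priors on the low-noise side of the AMP threshold, with a smoothed relative entropy error of $\eps n$.

For spin glasses, simulated annealing is known to sample in total variation from spherical models up to the stochastic localization threshold \cite{HMRW}, and from the Sherrington--Kirkpatrick model up to criticality \cite{DHMR}; see also \cite{HLY}. Statistical physics predicts that local dynamics equilibrates up to the \emph{dynamical threshold}, where a second fixed point appears \cite{ZK}. Localization can fail before that point \cite{Ghio}, and glassy states are expected to obstruct the dynamics beyond it \cite{AFUZ}. Our argument does not use localization. It reaches the dynamical threshold, with a notion of accuracy weaker than total variation.

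We borrow two ideas. The first is that a chain becomes locally stationary long before it mixes, which was exploited in \cite{LMRRW}; see \cite{RW} for a related link between Markov chains and AMP. The second is Celentano's use of Gaussian comparison conditionally on an AMP trajectory \cite{Celentano}. It was applied in \cite{CFLM} to prove local convexity of the Thouless--Anderson--Palmer (TAP) free energy of the linear model with an i.i.d.\ prior. Proposition~\ref{prop:iso} is a counterpart of that result for sources with memory.

\subsection{Main Contributions}
Under the assumptions of Section~\ref{sec:setting}, we prove the following.
\begin{itemize}
\item Below the dynamical threshold $s_{\rm d}$, annealed MH attains the posterior mean and the free energy, and samples within relative entropy $\eps n$, in $O(n)$ steps (Theorem~\ref{thm:main}). This is $O(mn)$ arithmetic operations, which is linear in the size of the input. No mixing assumption is made.
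\item At almost every SNR, we give an exact formula, in terms of the MMSE, for the error of MH started in equilibrium. It remains valid for exponentially long runs (Theorem~\ref{thm:eq}).
\item At a discontinuous transition, the MH time average is strictly suboptimal at almost every SNR just above $s_{\rm d}$, even from a perfect start (Theorem~\ref{thm:sharp}).
\item Memory in the source can create exponentially deep traps below $s_{\rm d}$ (Theorem~\ref{thm:trap}). Hence Theorem~\ref{thm:main} cannot be deduced from a bound on the mixing time.
\end{itemize}
The new tool is Proposition~\ref{prop:pyth}. If a configuration is drawn from \emph{any} distribution that is nearly invariant under single-site updates, then the AMP iterates started at that configuration have the orthogonality properties of a reverse martingale. The distribution may depend on the matrix in an arbitrary way. AMP is used only in the analysis.

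\subsection{Paper Organization}
Section~\ref{sec:setting} describes the model and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:proofs} contains the main proofs. Appendix~\ref{app:cond} develops Gaussian conditioning. Appendices~\ref{app:pyth}, \ref{app:iso} and~\ref{app:ent} prove three technical statements used in Section~\ref{sec:proofs}.

\subsection{Notation}
Logarithms are natural. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\nu(h)$ for the mean of $h$ under $\nu$, and $D(\cdot\|\cdot)$ for relative entropy. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The symbol $\eps_r$ denotes a positive deterministic sequence that tends to zero as $r\to\infty$, and it may also change from line to line.

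\section{Problem Setting}\label{sec:setting}
The observation is
\begin{equation}
Y=\sqrt s\,AX+W,\qquad s>0,
\end{equation}
under the following assumptions.
\begin{enumerate}
\item The dimensions satisfy $n/m\to\beta\in(0,\infty)$.
\item The entries of $A$ are i.i.d.\ $\mathcal N(0,1/m)$, and $W\sim\mathcal N(0,I_m)$. The matrix, the noise and the source are independent.
\item \emph{Signal prior}: $\Ups=(\Ups_1,\dots,\Ups_n)$ is a stationary Markov chain on a finite set $\Omega$, with law $p$ and transition probabilities $\pi(a,b)>0$. The signal is $X=\chi(\Ups)$, where $\chi:\Omega\to\R$ acts coordinatewise.
\item The estimator knows $A$, $s$, $\pi$ and $\chi$.
\end{enumerate}
An injective $\chi$ gives a Markov prior. A finite hidden Markov model with positive hidden transitions is obtained by taking $\Omega$ to be the set of possible (state, symbol) pairs.

\subsection{Posterior Mean Estimation and Free Energy}
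The posterior law of $\Ups$ is
\begin{equation}
\mu(\omega)=\mathcal Z^{-1}p(\omega)\exp\big(-\tfrac12\|Y-\sqrt s\,A\chi(\omega)\|^2\big),\qquad\omega\in\Omega^n .
\end{equation}
We set $[X]=\E[X\mid A,Y]$ and $\MMSE_n=\frac1n\E\|X-[X]\|^2$. The free energy is $\mathcal F_n=-\frac1n\ln\big((2\pi)^{-m/2}\mathcal Z\big)$.

\subsection{The Replica Equation}
Let $i(\gamma)$ and $M(\gamma)$ be the limiting mutual information and MMSE per coordinate of the channel $X\mapsto\sqrt\gamma X+\mathcal N(0,I_n)$. These limits exist, $M$ is continuously differentiable with bounded derivative, and $i'=M/2$ (Appendix~\ref{app:cond}). Define
\begin{equation}
\mathcal G(s,\eta)=i(s\eta)+\frac{\eta-1-\ln\eta}{2\beta}.
\end{equation}
Its critical points in $\eta$ are the solutions of the \emph{replica equation}
\begin{equation}\label{eq:fp}
\eta^{-1}=1+\beta sM(s\eta).
\end{equation}
Let $\eta_-$ and $\eta_+$ be the smallest and the largest solution. A solution is \emph{stable} if
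\begin{equation}
\rho:=-\beta s^2\eta^2M'(s\eta)<1 .
\end{equation}
With $\Lambda(\gamma)=1/\gamma-\beta M(\gamma)$, equation \eqref{eq:fp} reads $\Lambda(s\eta)=1/s$, and stability reads $\Lambda'(s\eta)<0$. If all solutions are stable, there is therefore only one. Since $\Lambda'(s\eta_+)\le0$, Sard's theorem shows that $\eta_+$ is stable for almost every $s$. The \emph{dynamical threshold} is
\begin{equation}
s_{\rm d}=\sup\{s:\ \text{at every SNR in $(0,s]$, \eqref{eq:fp} has one solution and it is stable}\}\in(0,\infty].
\end{equation}

\subsection{Annealed Metropolis--Hastings}
An \emph{MH step} for a target $\tilde\mu$ picks a site and a new state for that site, both uniformly. It accepts the resulting configuration $\omega'$ with probability $\min\{1,\tilde\mu(\omega')/\tilde\mu(\omega)\}$.

The algorithm draws $W'\sim\mathcal N(0,I_m)$ once. For $\theta\in[0,\pi/2]$ it uses
\begin{equation}\label{eq:H}
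H_\theta(\omega)=\tfrac12\big\|\sin\theta\,\big(Y-\sqrt s\,A\chi(\omega)\big)+\cos\theta\,W'\big\|^2,\qquad \mu_\theta\propto p\,e^{-H_\theta}.
\end{equation}
Thus $\mu_0=p$ and $\mu_{\pi/2}=\mu$. The added noise makes every $\mu_\theta$ an exact posterior, namely that of the observation $Y\sin\theta+W'\cos\theta$, which has SNR $s\sin^2\theta$.

Fix an integer $T$, and put $N=Tn$ and $\theta_j=\frac\pi2\min\{j/N,1\}$. Draw $\omega^{(0)}\sim p$, and obtain $\omega^{(j)}$ from $\omega^{(j-1)}$ by one MH step for $\mu_{\theta_j}$. The outputs are $\omega^{(N)}$ and
\begin{equation}
\hat X=\frac1N\sum_{j=N}^{2N-1}\chi(\omega^{(j)}),\qquad
\hat{\mathcal F}=\frac1n\Big[\frac m2\ln2\pi+\frac{\|W'\|^2}2+\sum_{j=0}^{N-1}(H_{\theta_{j+1}}-H_{\theta_j})(\omega^{(j)})\Big].
\end{equation}
The second estimator is a single run of annealed importance sampling \cite{Jarzynski,Neal}. We write $\nu_j$ for the law of $\omega^{(j)}$ given $(A,Y,W')$, and $\E_{\rm alg}$ for expectation given $(A,Y,W')$.

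\section{Main Results}\label{sec:main}
\subsection{Results below the Dynamical Threshold}
\begin{theorem}\label{thm:main}
Let $0<s<s_{\rm d}$. For every $\eps>0$ there is $T_0$, independent of $n$, such that for every fixed $T\ge T_0$, w.h.p.,
\begin{equation}
D(\nu_N\|\mu)\le\eps n,\qquad \E_{\rm alg}\|\hat X-[X]\|^2\le\eps n,\qquad \E_{\rm alg}|\hat{\mathcal F}-\mathcal F_n|\le\eps .
\end{equation}
Moreover, if $\eta$ is the solution of \eqref{eq:fp}, then $\MMSE_n\to M(s\eta)$ and $\frac1nI(X;Y|A)\to\mathcal G(s,\eta)$.
\end{theorem}

In the same range, a chain that is not annealed can fail completely.

\begin{theorem}\label{thm:trap}
For $\beta=3/2$ there are a Markov prior as in Section~\ref{sec:setting}, an SNR $s<s_{\rm d}$ and $c>0$ with the following property. W.h.p.\ there is a starting point from which MH for $\mu$, with probability $1-o(1)$, remains for $e^{n/2}$ steps in a set of posterior probability at most $e^{-cn}$.
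\end{theorem}

\subsection{Results at General SNR}
Now run MH for $\mu$ from an exact posterior sample $\omega^{(0)}$, drawn independently of $\Ups$ given $(A,Y)$. Let $\bar X_N=\frac1N\sum_{j<N}\chi(\omega^{(j)})$.

\begin{theorem}\label{thm:eq}
Let $s>0$ be such that $\eta_+$ is stable. For every $\eps>0$ there are $T,c>0$ such that, for all large $n$ and all $Tn\le N\le e^{cn}$,
\begin{equation}
\Big|\frac1n\E\|\bar X_N-X\|^2-\big(2\,\MMSE_n-M(s\eta_+)\big)\Big|\le\eps .
\end{equation}
\end{theorem}

On these time scales the excess error of MH is therefore $\MMSE_n-M(s\eta_+)$. It vanishes exactly when the largest solution of \eqref{eq:fp} gives the MMSE.

\begin{theorem}\label{thm:sharp}
Suppose that $s_{\rm d}<\infty$ and that the solution set of \eqref{eq:fp} at $s=s_{\rm d}$ is disconnected. Then there is $s'>s_{\rm d}$ such that $\liminf_n\MMSE_n>M(s\eta_+)$ for all $s\in(s_{\rm d},s')$. For almost every such $s$, there are consequently $T,c>0$ for which the excess error of $\bar X_N$ is at least $c$ whenever $n$ is large and $Tn\le N\le e^{cn}$.
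\end{theorem}

We make no claim about chains started from the prior when $s\ge s_{\rm d}$.

\section{Examples and Comparison with the Single-Symbol Prediction}\label{sec:ex}
Let $\lambda$ be a uniform bound on the norm of the posterior covariance of $X$ in the channel $X\mapsto\sqrt\gamma X+\mathcal N(0,I_n)$. It is finite by Lemma~\ref{lem:chain}, and \eqref{eq:Mprime} gives $|M'|\le\lambda M$. At any solution of \eqref{eq:fp} we then have $\rho\le\lambda s\eta(1-\eta)$. Hence $s_{\rm d}\ge4/\lambda$ for every $\beta$.

\subsection{Binary-valued Markov Prior}
Let $X_i\in\{-1,1\}$, with flip probabilities $\alpha$ and $\delta$. The posterior in the channel above is an Ising chain in an external field, whose coupling $J$ satisfies $e^{4J}=(1-\alpha)(1-\delta)/(\alpha\delta)$. The conditional mean of $X_{i+1}$ is affine in $X_i$, with slope at most $\tanh|J|$ in absolute value. Summing the geometric series shows that we may take $\lambda=e^{2|J|}$.

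The three binary sources simulated in \cite{Truong} have $(\alpha,\delta)=(0.5,0.5)$, $(0.3,0.3)$ and $(0.2,0.5)$. They satisfy $s_{\rm d}\ge4$, $12/7$ and $2$, respectively. Those simulations use $s=1$, so Theorem~\ref{thm:main} applies to all three models for every $\beta$.

The limits in Theorem~\ref{thm:main} differ from the single-symbol expressions predicted in \cite{Truong}, in which the previous symbol is revealed to the estimator. Those expressions are not exact in general. For $\alpha=\delta=0.3$ and $s\to0$, the predicted MMSE tends to $\E\Var(X_2|X_1)=0.84$, whereas the MMSE tends to $1$.

\subsection{Sources with a Sharp Threshold}
Take any nonconstant $\chi$ and any $\beta>\lambda/M(1/\lambda)$. Then $\Lambda(1/\lambda)<0$. On $(0,1/\lambda]$, the bound $|M'|\le\lambda M$ gives $\Lambda'<0$ wherever $\Lambda>0$. Since the alphabet is finite, $M$ decays exponentially, so $\Lambda$ has a positive maximum on $[1/\lambda,\infty)$. That maximum is $1/s_{\rm d}$, and $\Lambda=1/s_{\rm d}$ has solutions on both sides of $1/\lambda$. Thus Theorem~\ref{thm:sharp} applies to every nonconstant source once $\beta$ is large.

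\section{Proofs of Main Results}\label{sec:proofs}
We absorb the SNR into the signal. Write $x=x(\omega)=\sqrt s\,\chi(\omega)$, $x_*=x(\Ups)$ and $y=Ax_*+W$. Fix $K$ such that $\|x\|\le K\sqrt n$ and, w.h.p., $\|A\|\le K$ and $\|y\|\le K\sqrt n$.

For $R\in\R^n$ and $\eta\in(0,1]$, define the \emph{smoothing law}
\begin{equation}
\sigma_{R,\eta}(\omega)\propto p(\omega)e^{-\eta\|R-x\|^2/2}.
\end{equation}
Let $f(R,\eta)$ be the mean of $x$ under this law, and let $nv(R,\eta)$ be the trace of its covariance. The AMP recursion, with $g^{-1}=0$, is
\begin{equation}\label{eq:amp}
\begin{gathered}
\eta_r=\frac1{1+\beta v_r},\qquad z^r=y-Ax^r+\beta v_rg^{r-1},\qquad g^r=\eta_rz^r,\qquad R^r=x^r+A^Tz^r,\\
x^{r+1}=f(R^r,\eta_r),\qquad v_{r+1}=v(R^r,\eta_r).
\end{gathered}
\end{equation}
AMP \emph{started at $\omega$} has $x^0=x(\omega)$ and $v_0=0$. We write its iterates as $x^r(\omega)$, $v_r(\omega)$, and so on. \emph{Blind} AMP has $x^0=\E x_*$ and $v_0=sM(0)$. Its iterates $\bar x^r$ depend only on $(A,y)$.

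Let $v_r^+$ and $v_r^-$ be the iterates of the nondecreasing map $v\mapsto sM(s/(1+\beta v))$, started at $0$ and at $sM(0)$. Then $v_r^+\uparrow sM(s\eta_+)$ and $v_r^-\downarrow sM(s\eta_-)$. State evolution (Appendix~\ref{app:cond}) gives, in probability,
\begin{equation}\label{eq:se}
v_r(\Ups)\to v_r^+,\qquad \tfrac1n\|x_*-x^r(\Ups)\|^2\to v_r^+,\qquad \tfrac1n\|x_*-\bar x^r\|^2\to v_r^- .
\end{equation}

\subsection{Two Properties of AMP}
Let $K_i$ be the kernel that resamples site $i$ from its conditional law under $\mu$. We measure the failure of local stationarity by
\begin{equation}
\sd(\nu)=\frac1n\sum_{i=1}^n\|\nu-\nu K_i\|_{\rm TV}.
\end{equation}

\begin{proposition}[Pythagorean identities]\label{prop:pyth}
There are sets $\mathcal A_n$ of matrices of norm at most $K$, with $\bbP(A\in\mathcal A_n)\to1$, such that the following holds. For all $L$ and $\eps>0$ there are $\delta>0$ and $n_0$ with this property. Let $n\ge n_0$, $A\in\mathcal A_n$, $\|y\|\le K\sqrt n$, $\|w\|\le K\sqrt n$ and $\sd(\nu)\le\delta$. Then, with $\nu$-probability at least $1-\eps$, AMP started at $\omega$ satisfies, for all $0\le k<r\le L$ and up to errors of at most $\eps n$,
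\begin{gather}
\ip{x^k-x^r}{w}\approx0,\qquad \|x^k-x^r\|^2\approx\|x^k-w\|^2-\|x^r-w\|^2\approx n(v_r-v_k),\label{eq:P1}\\
\|g^k-g^r\|^2\approx\|g^k\|^2-\|g^r\|^2\approx m(\eta_k-\eta_r).\label{eq:P2}
\end{gather}
\end{proposition}
The proof is in Appendix~\ref{app:pyth}. Since $\sd(\mu)=0$ and $\Ups\sim\mu$ given the data, the identities hold at $\omega=\Ups$ for every $w$ that is a function of $(A,y)$.

The residual in the TAP equations at $(R,\eta)$ is, with $f=f(R,\eta)$,
\begin{equation}
\res(R,\eta)=n^{-1/2}\|\eta(R-f)-A^T(y-Af)\|+|\eta^{-1}-1-\beta v(R,\eta)| .
\end{equation}
Recursion \eqref{eq:amp} gives $y-Ax^r=g^r-\beta v_r(g^{r-1}-g^r)$ and $A^Tg^{r-1}=\eta_{r-1}(R^{r-1}-x^{r-1})$. Hence, whenever \eqref{eq:P1} and \eqref{eq:P2} hold,
\begin{equation}\label{eq:res}
\res(R^{r-1},\eta_{r-1})+n^{-1/2}\|y-Ax^r-g^r\|\le C\sqrt{|v_r-v_{r-1}|+\eps},
\end{equation}
where $C$ does not depend on $r$.

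\begin{proposition}[Isolation]\label{prop:iso}
Let $s\le s_1$, and suppose that $\rho\le\rho_1<1$ at $\eta_+$. There are $\ell,C>0$, depending only on $s_1,\rho_1,\beta$ and the source, such that the following holds w.h.p.\ for each large $r$. Put
\[
\dist(R',\eta')=n^{-1/2}\|f(R',\eta')-x^r(\Ups)\|+|\eta'-\eta_+| .
\]
Every $(R',\eta')$ with $\dist\le\ell$ and $\res\le\ell$ satisfies $\dist^2\le C\res+\eps_r$.
\end{proposition}
The proof is in Appendix~\ref{app:iso}.

\subsection{Concentration and Entropy Production}
\begin{lemma}\label{lem:typ}
Let $\Gamma$ be a real function that is Lipschitz in $(x/\sqrt n,y/\sqrt n,A)$ on bounded sets, uniformly in $n$. Suppose that $\Gamma\le t$ w.h.p.\ at $x=x_*$. For every $\eps>0$ there is $c>0$ such that $\mu(\Gamma>t+\eps)\le e^{-cn}$ w.h.p. For bounded $s$, the constant $c$ depends only on $\eps$, the Lipschitz constant, $\beta$ and the source.
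\end{lemma}
\begin{IEEEproof}
We use Gaussian concentration for $(\sqrt mA,W)$ and Hamming concentration for the contracting Markov chain $\Ups$ \cite{Marton}. Outside an event of probability $e^{-2cn}$, the triple $(x_*,\sqrt mA,W)$ is within Euclidean distance $\eps'\sqrt n$ of a realization with $\Gamma\le t$, $\|A\|\le K$ and $\|y\|\le K\sqrt n$. For small $\eps'$ this forces $\Gamma\le t+\eps$. By Bayes' rule, $\E\mu(\Gamma>t+\eps)\le e^{-2cn}$. Markov's inequality completes the proof.
\end{IEEEproof}
By Lemma~\ref{lem:chain}, the normalized iterates of \eqref{eq:amp} and their residuals have this Lipschitz property for each fixed $r$.

\begin{lemma}\label{lem:mh}
(a) If $\nu'$ is obtained from $\nu$ by one MH step for $\mu$, then
\[
D(\nu'\|\mu)\le D(\nu\|\mu)-2\,\sd(\nu)^2/|\Omega| .
\]
(b) For all $r$ and $\eps>0$ there is $T$ such that, for large $n$, $A\in\mathcal A_n$, $\|y\|\le K\sqrt n$ and $N\ge Tn$, MH for $\mu$ from any starting point satisfies
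\[
\E_{\rm alg}\Big\|\frac1N\sum_{j<N}\big(x(\omega^{(j)})-x^r(\omega^{(j)})\big)\Big\|^2\le\eps n .
\]
\end{lemma}
\begin{IEEEproof}
(a) The MH kernel at site $i$ dominates $K_i/|\Omega|$ entrywise. It is therefore a mixture of $K_i$, with weight $1/|\Omega|$, and another kernel that preserves $\mu$. Now use convexity of $D$, data processing, the identity $D(\nu\|\mu)-D(\nu K_i\|\mu)=D(\nu\|\nu K_i)$ and Pinsker's inequality.

(b) Every point mass has relative entropy at most $Cn$ with respect to $\mu$. By (a) and convexity of $\sd$, the average $\nu$ of the laws of the first $T_1n$ states has $\sd(\nu)\le C/\sqrt{T_1}$. Apply \eqref{eq:P1} with $w$ parallel to $\nu(x-x^r)$. For large $T_1$ this gives $\|\nu(x-x^r)\|^2\le\eps n/10$, for every starting point. Split the run into blocks of length $T_1n$. After subtracting their conditional means given the past, the block averages are martingale differences of norm at most $C\sqrt n$. Their average, together with an incomplete last block, contributes at most $CnT_1/T$ to the mean square.
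\end{IEEEproof}

\subsection{Locally Stationary Laws near the Posterior}
The point of the next statement is that $c_*$ depends on neither $s$ nor $\eps$.

\begin{proposition}\label{prop:stab}
Let $s_1<s_{\rm d}$. There is $c_*>0$ such that for every $s\in(0,s_1]$ and $\eps>0$ there is $\delta>0$ with the following property. W.h.p.\ there is a set $B\subset\Omega^n$ with $\mu(B)\le e^{-c_*n}$ such that, whenever $\sd(\nu)\le\delta$ and $\|w\|\le K\sqrt n$,
\[
\nu\Big(\omega\notin B,\ \ |\ip{x-\mu(x)}{w}|+\big|\|y-Ax\|^2-m\big|>\eps n\Big)\le\eps .
\]
\end{proposition}
\begin{IEEEproof}
The solution $\eta$ of \eqref{eq:fp} is unique, and hence continuous, for $s\in[0,s_1]$. Thus $\rho\le\rho_1<1$ on this interval, and Proposition~\ref{prop:iso} provides a single radius $\ell$. Let $\ell_1\le1$ be a small constant multiple of $\ell$. By Dini's theorem there is $k$ such that $v_k^--v_k^+\le\ell_1^2/2$ on $[0,s_1]$.

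Equations \eqref{eq:se} and \eqref{eq:P1} give, for all $r$ and $j$,
\begin{equation}\label{eq:two}
\tfrac1n\|x^r(\Ups)-\bar x^j\|^2\to v_j^--v_r^+ .
\end{equation}
They also give $\|\mu(x)-\mu(x^r)\|=o(\sqrt n)$ w.h.p. By Jensen's inequality and \eqref{eq:two}, w.h.p.,
\begin{equation}\label{eq:mean}
\|\mu(x)-\bar x^r\|+\|\mu(x)-x^r(\Ups)\|\le\eps_r\sqrt n .
\end{equation}
Define
\[
B=\big\{\omega:\ \tfrac1n\|x^k(\omega)-\bar x^k\|^2+|v_k(\omega)-v_k^+|>\ell_1^2\big\}.
\]
Lemma~\ref{lem:typ} and \eqref{eq:two} give $\mu(B)\le e^{-c_*n}$ w.h.p., where $c_*$ depends on $k$ and $\ell_1$ but not on $s$ or $\eps$.

Take $L$ and $r\ge k$ large. Let $\omega\notin B$ satisfy \eqref{eq:P1} and \eqref{eq:P2} up to index $k+L$, for both vectors $w$ and $\bar x^k$. We omit the errors in these identities, since the choice of $\delta$ makes them arbitrarily small. The sequence $v_j$ is nondecreasing, and
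\[
\tfrac1n\|x^j-\bar x^k\|^2+v_j-v_k\le\ell_1^2,\qquad k\le j\le k+L .
\]
Some $j\in(k,k+L]$ therefore has $v_j-v_{j-1}\le1/L$. By \eqref{eq:res}, the pair $(R^{j-1},\eta_{j-1})$ has residual at most $C/\sqrt L$. By \eqref{eq:two} and the definition of $B$, it has $\dist\le C\ell_1\le\ell$. Proposition~\ref{prop:iso} improves this to $\dist^2\le C/\sqrt L+\eps_r$.

It follows from \eqref{eq:mean} that $n^{-1/2}\|x^j-\mu(x)\|$ and $|\eta_j-\eta|$ are as small as we wish. The first identity in \eqref{eq:P1} now controls $\ip{x-\mu(x)}{w}$. Finally, \eqref{eq:P2} and \eqref{eq:res} give
\[
\|y-Ax\|^2=\|g^0\|^2\approx\|y-Ax^j\|^2+m(1-\eta_j)\approx\|y-A\mu(x)\|^2+m(1-\eta).
\]
The same calculation at $\omega=\Ups$, with $j=r$, shows that the right side is close to $\|W\|^2=m+o(n)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: a linear bound in the relative entropy.} Put
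\[
Q_1(\omega)=\|Y-\sqrt sA\chi(\omega)\|^2,\qquad Q_2(\omega)=\ip{Y-\sqrt sA\chi(\omega)}{W'} .
\]
W.h.p.\ both are bounded by $Cn$, and
\[
2H_\theta=Q_1\sin^2\theta+Q_2\sin2\theta+\|W'\|^2\cos^2\theta .
\]
Let $\sd_\theta$ be the quantity $\sd$ for the target $\mu_\theta$. We claim that there is $C_*$ such that, for every $\eps>0$, there is $\delta>0$ for which, w.h.p.,
\begin{equation}\label{eq:lin}
|\nu(Q_l)-\mu_\theta(Q_l)|\le C_*D(\nu\|\mu_\theta)+\eps n\qquad\text{for } l=1,2,\ \ \theta\in[\eps,\tfrac\pi2],\ \ \sd_\theta(\nu)\le\delta .
\end{equation}

First fix $\theta>0$ and apply Proposition~\ref{prop:stab} at SNR $s\sin^2\theta$, with $s_1=s$. It controls $H_\theta$ and the affine function $Q_2$, and therefore also $Q_1$. Outside $B$ and a set of arbitrarily small $\nu$-probability, $Q_l/n$ is arbitrarily close to a number that does not depend on $\nu$. The set $B$ contributes at most $Cn\,\nu(B)$, and the entropy inequality gives
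\begin{equation}\label{eq:entineq}
\nu(B)\le\frac{D(\nu\|\mu_\theta)+\ln2}{c_*n}.
\end{equation}
This proves \eqref{eq:lin} for one $\theta$, with $C_*=C/c_*$.

The quantities $\sd_\theta(\nu)$ and $D(\nu\|\mu_\theta)/n$ are Lipschitz in $\theta$, uniformly in $\nu$ and $n$. For the first, note that the conditional log-odds at site $i$ have $\theta$-derivative at most $C(1+|(A^T(Y-\sqrt sA\chi(\omega)))_i|+|(A^TW')_i|)$, whose average over $i$ is bounded. For $\theta'$ near $\theta$ we can thus apply the estimate at $\theta$, with a smaller $\eps$, to both $\nu$ and $\mu_{\theta'}$. A finite cover of $[\eps,\pi/2]$ gives \eqref{eq:lin}.

\emph{Step 2: the annealing path.} Write $D_j=D(\nu_j\|\mu_{\theta_j})$ and $h_j=H_{\theta_{j+1}}-H_{\theta_j}$. Let $\mathcal Z_j=p(e^{-H_{\theta_j}})$ and $E_j=\nu_j(h_j)-\mu_{\theta_{j+1}}(h_j)$. Jensen's inequality gives $\ln(\mathcal Z_{j+1}/\mathcal Z_j)\le-\mu_{\theta_{j+1}}(h_j)$. Hence $D(\nu_j\|\mu_{\theta_{j+1}})\le D_j+E_j$, and Lemma~\ref{lem:mh}(a) yields
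\[
D_{j+1}\le D_j+E_j-2\,\sd_{\theta_{j+1}}(\nu_j)^2/|\Omega|,\qquad D_0=0 .
\]
Since $|E_j|\le Cn/N$, at most $Cn/\delta^2$ indices $j<N$ have $\sd_{\theta_{j+1}}(\nu_j)>\delta$. This number is at most $\eps N$ for large $T$. At most $\eps N$ further indices have $\theta_{j+1}<\eps$.

Up to a constant, $h_j$ is a combination of $Q_1$ and $Q_2$ with coefficients $O(1/N)$. For all remaining indices, \eqref{eq:lin} therefore gives $|E_j|\le C(D_j+\eps n)/N$. The sums $S_j=\sum_{k<j}|E_k|$ satisfy
\[
D_j\le S_j\le C\eps n+\frac CN\sum_{k<j}S_k ,
\]
where $C$ does not depend on $\eps$. Gr\"onwall's inequality gives $D_N\le S_N\le C\eps n$. This proves the first assertion.

\emph{Step 3: the estimators.} Let $V=n(\hat{\mathcal F}-\mathcal F_n)=\sum_{j<N}h_j(\omega^{(j)})+\ln(\mathcal Z_N/\mathcal Z_0)$. Step 2 gives $\E_{\rm alg}V\le S_N$. Each MH step preserves its target, so $\E_{\rm alg}e^{-V}=1$. Hence $\E_{\rm alg}|V|\le S_N+2$.

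Given $\eps'>0$, use \eqref{eq:two}, \eqref{eq:mean} and Lemma~\ref{lem:typ} to choose $r$ and $c'>0$ such that, w.h.p., $\|x^r(\omega)-\mu(x)\|^2\le\eps'n$ outside a set of $\mu$-probability $e^{-c'n}$. For $j\ge N$ we have $D_j\le C\eps n$. As in \eqref{eq:entineq}, the exceptional set has $\nu_j$-probability at most $C\eps/c'$. Choosing $\eps$ small and applying Lemma~\ref{lem:mh}(b) gives $\E_{\rm alg}\|\sqrt s\hat X-\mu(x)\|^2\le C\eps'n$.

\emph{Step 4: the limits.} The MMSE limit follows from \eqref{eq:se} and \eqref{eq:mean}. At $\omega=\Ups$, equations \eqref{eq:res} and \eqref{eq:mean} show that $A(x_*-\mu(x))$ is within $\eps_r\sqrt n$ of $g^r-g^0$. The I-MMSE relation \cite{GSV} and \eqref{eq:P2} then give
\[
\frac{d}{ds}\frac{I(X;Y|A)}n=\frac{\E\|A(x_*-\mu(x))\|^2}{2sn}\longrightarrow\frac{1-\eta}{2\beta s}=\frac{d}{ds}\mathcal G(s,\eta(s)).
\]
The left side lies in $[0,M(0)/2]$, so we may integrate from $0$. \hfill$\blacksquare$

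\subsection{Proof of Theorem~\ref{thm:trap}}
Let $\Omega=\{0,1\}\cup\mathcal X$, where $\mathcal X\subset\R\setminus\{0,1\}$ is a finite grid, and let $\chi$ be the identity. The \emph{regular} transitions are $0\to0$, $1\to\mathcal X$ and $\mathcal X\to1$. Every other transition is a \emph{defect}. Each defect out of a nonzero state has probability $\delta\le1/(2|\Omega|)$, and each defect out of $0$ has probability $\eps\le\delta$. The remaining mass is divided evenly among the regular transitions. We choose $\mathcal X$, a defect fraction $\tau$, and then $s$, $\delta$, $\eps$, in this order.

Fix disjoint sets of $k_1$ sites equal to $1$ and $k_2$ sites with free real values, and set the other sites to $0$. The minimum of $\|A\omega\|^2$ over the free values is $k_1/m$ times a chi-square variable with $m-k_2$ degrees of freedom.

\emph{A well.} For the alternating pattern, $k_1$ and $k_2$ are $n/2+O(1)$, and the minimum is $n/8+o(n)$. The minimizing vector of free values is rotationally invariant and has norm $O(\sqrt n)$. Rounding it to a sufficiently wide and fine grid gives, w.h.p., a configuration $\omega^\star$ without defects and with $\|A\omega^\star\|\le0.36\sqrt n$. It has $p(\omega^\star)\ge c(2|\mathcal X|)^{-n}$.

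\emph{A barrier.} Let $\mathcal S$ be the set of configurations with exactly $\lfloor n/3\rfloor$ ones. If such a configuration has at most $\tau n$ defects, then $k_2\le n/3+\tau n+1$. The mean of the minimum is then at least $(1/6-\tau/2)n-o(n)$. There are at most $3\sum_{j\le\tau n}\binom nj3^j$ such patterns. For small $\tau$, a chi-square tail bound and a union bound show that, w.h.p., all these configurations have $\|A\omega\|\ge0.4\sqrt n$.

For large $s$ and small $\eps/\delta$ we have $\|Y\|\le0.01\sqrt{sn}$ w.h.p. The energy $\frac12\|Y-\sqrt sA\omega\|^2$ is then below $0.069sn$ at $\omega^\star$ and above $0.076sn$ on the configurations just considered. Take $0.007s\ge\ln(2|\mathcal X|)+2$. The configurations with more than $\tau n$ defects have prior mass at most $2^n(|\Omega|\delta)^{\tau n}$. For small $\delta$ we conclude that $\mu(\mathcal S)\le e^{-n}\mu(\omega^\star)$ w.h.p.

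A chain that preserves $\mu$ and starts at $\omega^\star$ is in $\mathcal S$ at any given time with probability at most $\mu(\mathcal S)/\mu(\omega^\star)$. With probability $1-o(1)$, MH therefore keeps more than $n/3$ ones for $e^{n/2}$ steps. For small $\eps$, this set has exponentially small prior probability. By Markov's inequality, it has exponentially small posterior probability w.h.p.

\emph{The threshold.} Let $\omega,\omega'$ be independent posterior samples in the channel $X\mapsto\sqrt\gamma X+\mathcal N(0,I_n)$. Exchange their tails after their first agreement in $[i,i+j]$. This preserves their joint law and reverses the sign of $(\omega_i-\omega_i')(\omega_{i+j}-\omega'_{i+j})$. So the posterior covariance of $X_i$ and $X_{i+j}$ is at most $C$ times the probability of no agreement, in absolute value. If there is no agreement, one of the samples is nonzero on at least half of the interval. Each sample has marginal law $p$, so \eqref{eq:Mprime} gives
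\[
\sup_\gamma|M'(\gamma)|\le C\sum_{j\ge1}\bbP(\text{at least half of $\Ups_1,\dots,\Ups_j$ are nonzero}).
\]
Each term tends to zero with $\eps$. Every state jumps to $0$ with probability at least $\delta$, so by \cite{Marton} the terms are at most $Ce^{-cj}$, uniformly for small $\eps$. Hence $\sup|M'|\to0$ and $s_{\rm d}\to\infty$ as $\eps\to0$. In particular $s<s_{\rm d}$ for small $\eps$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:eq}}
By \eqref{eq:se}, \eqref{eq:res} and Lemma~\ref{lem:typ}, for each $r$ there is $c>0$ such that, w.h.p., the set
\[
\mathcal T=\{\omega:\ \res(R^{r-1}(\omega),\eta_{r-1}(\omega))\le\eps_r\}
\]
has $\mu(\mathcal T^c)\le e^{-2cn}$. The stationary chain thus stays in $\mathcal T$ for $e^{cn}$ steps w.h.p.

The triples $(A,y,\omega^{(0)})$ and $(A,y,\Ups)$ have the same law, so Proposition~\ref{prop:iso} holds with center $x^r(\omega^{(0)})$. Let $d_j$ be the value of $\dist$ at $(R^{r-1}(\omega^{(j)}),\eta_{r-1}(\omega^{(j)}))$. Then $d_0\le\eps_r$. While the chain is in $\mathcal T$, $d_j$ avoids an interval $(\eps_r,\ell]$, which is nonempty for large $r$. Changing one site changes $d_j$ by $O(n^{-1/2})$, so $d_j$ cannot cross this interval. Hence, w.h.p.,
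\[
\max_{j\le e^{cn}}\|x^r(\omega^{(j)})-x^r(\omega^{(0)})\|\le\eps_r\sqrt n .
\]
With Lemma~\ref{lem:mh}(b), this gives $\E\|\sqrt s\bar X_N-x^r(\omega^{(0)})\|^2\le\eps_rn$ for $Tn\le N\le e^{cn}$, if $T$ is large.

Since $\Ups$ and $\omega^{(0)}$ are independent given the data,
\[
\E\|x_*-x^r(\omega^{(0)})\|^2=\E\|x_*-\mu(x)\|^2+\E\|x^r(\omega^{(0)})-\mu(x)\|^2 .
\]
The first term is $ns\,\MMSE_n$. By \eqref{eq:P1} with $w=\mu(x)$, the second is
\begin{equation}\label{eq:spread}
\E\|x^r(\omega^{(0)})-\mu(x)\|^2=n\big(s\,\MMSE_n-v_r^+\big)+o(n).
\end{equation}
Finally $v_r^+\to sM(s\eta_+)$, and the theorem follows by taking $r$ large. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}
Equation \eqref{eq:spread} holds at every SNR and shows that $\liminf\MMSE_n\ge M(s\eta_+)$. Appendix~\ref{app:ent} treats the case of equality.

\begin{lemma}\label{lem:ent}
If $\MMSE_n\to M(s\eta_+)$ along a subsequence, then $\liminf\frac1nI(X;Y|A)\ge\mathcal G(s,\eta_+)$ along that subsequence.
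\end{lemma}

Let $\gamma_-<\gamma_+$ be the extreme solutions of $\Lambda(\gamma)=1/s_{\rm d}$. Uniqueness below $s_{\rm d}$ forces $\Lambda\le1/s_{\rm d}$ on $[\gamma_-,\gamma_+]$. The inequality is strict somewhere, because the solution set is disconnected. Since $2\beta\,\partial_\eta\mathcal G=1-s\Lambda(s\eta)$,
\[
\mathcal G(s_{\rm d},\gamma_-/s_{\rm d})<\mathcal G(s_{\rm d},\gamma_+/s_{\rm d}).
\]
For $s<s_{\rm d}$ the solution satisfies $s\eta<\gamma_-$, so $s\eta\to\gamma_-$ as $s\uparrow s_{\rm d}$. For $s>s_{\rm d}$ we have $s\eta_+>\gamma_+$, so $s\eta_+\to\gamma_+$ as $s\downarrow s_{\rm d}$. The normalized mutual information is Lipschitz in $s$, uniformly in $n$. Theorem~\ref{thm:main} therefore gives $\limsup\frac1nI(X;Y|A)<\mathcal G(s,\eta_+)$ for $s$ slightly above $s_{\rm d}$. Lemma~\ref{lem:ent} yields the first assertion, and Theorem~\ref{thm:eq} yields the second. \hfill$\blacksquare$

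\appendices
\section{The Smoothing Law and Gaussian Conditioning}\label{app:cond}
\begin{lemma}\label{lem:chain}
Let $\sigma\propto p(\omega)\prod_iw_i(\omega_i)$, with arbitrary positive weights $w_i$. Uniformly in the weights, the following hold.
\begin{enumerate}
\item The conditional law of $\omega_i$, given the sites at distance more than $L$, depends on those sites by at most $Ce^{-cL}$.
\item The joint cumulant of $t_1(\omega_{i_1}),\dots,t_k(\omega_{i_k})$ is at most $C_ke^{-c_k\max|i_a-i_b|}\prod_a\|t_a\|_\infty$ in absolute value.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Under $\sigma$, with any boundary condition, $\omega$ is a Markov chain with transitions proportional to $\pi(a,b)\tilde w_i(b)$ for some $\tilde w_i>0$. Each row dominates $(\min\pi)\,\tilde w_i/\sum_b\tilde w_i(b)$. The reversed chain has the same property. Doeblin coupling gives the first claim. Cutting at the largest gap between the indices gives the second.
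\end{IEEEproof}

Derivatives of means under $\sigma_{R,\eta}$ are sums of cumulants. This gives the Lipschitz bounds used above. Let $\Sigma_\gamma$ be the posterior covariance of $X$ in the channel $X\mapsto\sqrt\gamma X+\mathcal N(0,I_n)$. Approximation by finite windows shows that $\frac1n\E\tr\Sigma_\gamma$ and $\frac1n\E\tr\Sigma_\gamma^2$ converge locally uniformly in $\gamma$. The identity $\frac d{d\gamma}\E\tr\Sigma_\gamma=-\E\tr\Sigma_\gamma^2$ \cite{PP} and the I-MMSE relation \cite{GSV} give $i'=M/2$ and
\begin{equation}\label{eq:Mprime}
M'(\gamma)=-\lim_n\tfrac1n\E\tr\Sigma_\gamma^2 .
\end{equation}

We also use a \emph{uniform law of large numbers}. Consider a normalized inner product, trace or covariance built from $x_*$, from linear combinations of finitely many independent standard Gaussian vectors, and from the smoothing law at such a combination. For fixed coefficients, it concentrates around its mean by finite-window approximation and the ergodic theorem. By Lemma~\ref{lem:chain} it is Lipschitz in the coefficients, with a constant controlled by empirical moments of the Gaussian vectors. The convergence is therefore uniform over bounded coefficients, which may then be random.

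\subsection{Programs}
We need a class of recursions that contains \eqref{eq:amp}. A map $\sF(u^1,\dots,u^k;b)\in\R^n$, with $u^l\in\R^n$ and $b$ in a fixed compact box, is \emph{regular} if the following hold uniformly in $n$.
\begin{itemize}
\item $|\partial\sF_i/\partial u^l_j|\le Ce^{-c|i-j|}$ and $|\partial^2\sF_i/\partial u^l_j\partial u^{l'}_{j'}|\le Ce^{-c|i-j|-c|i-j'|}$.
\item When the $u^l/\sqrt n$ are bounded, $\sF/\sqrt n$ and its Jacobians are bounded and Lipschitz in $b$, in Euclidean and Frobenius norm respectively.
\end{itemize}
A \emph{scalar} is a bounded function of $\omega$ that changes by at most $C/\sqrt n$ when one site changes. A \emph{program} is a list of a fixed number of triples $(F^k,\mathsf z^k,\mathsf R^k)$, with $F^0=x(\omega)$ and
\begin{equation}\label{eq:prog}
F^k=\sF^k(\mathsf R^0,\dots,\mathsf R^{k-1};b),\qquad \mathsf z^k=y-AF^k+\beta\sum_{l<k}b_{kl}\mathsf z^l,\qquad \mathsf R^k=F^k+A^T\mathsf z^k .
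\end{equation}
Here $\sF^k$ is regular, $b$ is a list of scalars, and $b_{kl}=\frac1n\tr(\partial\sF^k/\partial\mathsf R^l)$ is computed at fixed $b$. We call $\mathsf R^k$ a \emph{field}. By induction, changing one site changes every vector by $O(1)$ in norm. The $b_{kl}$ and the normalized inner products of these vectors are therefore scalars. Recursion \eqref{eq:amp} is a program, because $\frac1n\tr\nabla_Rf=\eta v$.

\subsection{Conditioning}
The next lemma is a form of the conditioning argument of \cite{Bolthausen,BM,BMN}.

\begin{lemma}\label{lem:cond}
Let $x_*,W,F^0$ be deterministic vectors of norm $O(\sqrt n)$, and let $y=Ax_*+W$. Run $d$ steps of \eqref{eq:prog} with deterministic maps, where the parameters $b$ used at each step are functions of earlier triples. On an extended probability space there are orthonormal vectors $\mathsf p_1,\dots,\mathsf p_d\in\R^n$ and $\mathsf q_1,\dots,\mathsf q_{2d}\in\R^m$, with projectors $\sP$ and $\sQ$ onto their spans, and independent standard Gaussian vectors $\xi_j'\in\R^m$ and $\xi_j\in\R^n$, with the following properties. Put
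\[
G=m^{-1/2}\sum_{j\le d}\xi'_j\mathsf p_j^T,\qquad \Xi=m^{-1/2}\sum_{j\le2d}\xi_j\mathsf q_j^T .
\]
\begin{enumerate}
\item All these vectors, all the triples and $\sQ A$ are measurable with respect to a $\sigma$-field $\mathcal H$. Given $\mathcal H$, the matrix $\sQ^\perp A$ has the law of $\sQ^\perp\tilde A\sP^\perp$, where $\tilde A$ is an independent copy of $A$.
\item The vectors $x_*-F^k$ and $\mathsf z^k$ lie in the ranges of $\sP$ and $\sQ$ respectively, and $\|\sQ A-G-\Xi^T\|\to0$ in probability.
\item Up to errors of norm $o(\sqrt n)$ in probability, $\mathsf z^k=W+G(x_*-F^k)$ and $\mathsf R^k=x_*+\Xi\mathsf z^k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Reveal $A(x_*-F^0)$, $A^T\mathsf z^0$, $A(x_*-F^1)$, and so on. Orthonormalize the queries on each side. If a query is already in the current span, use an arbitrary new direction.

For a new right direction $\mathsf p_j$, the part of $\sqrt mA\mathsf p_j$ orthogonal to the current left span is conditionally standard Gaussian on that orthogonal complement. Complete it to $\xi_j'$ with independent Gaussian coordinates. Define $\xi_j$ in the same way from $\sqrt mA^T\mathsf q_j$. At the end, make the additional left queries $\xi'_1,\dots,\xi'_d$, so that $\sQ^\perp A\sP=0$. The added coordinates have norm $O(1)$ in probability. This proves 1) and 2).

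For 3), suppose inductively that $\mathsf R^l=x_*+\sum_jc_{lj}\xi_j+o(\sqrt n)$ for $l<k$, where $c_{lj}=\ip{\mathsf q_j}{\mathsf z^l}/\sqrt m$. For a standard Gaussian vector $Z$ and a Lipschitz map $\phi$, integration by parts gives
\begin{equation}\label{eq:stein2}
\E\big(\ip Z{\phi(Z)}-\dv\phi(Z)\big)^2=\E\|\phi(Z)\|^2+\E\tr(\nabla\phi(Z))^2 .
\end{equation}
For fixed $c$ and $b$, this shows that $\ip{\xi_j}{F^k}=n\sum_lb_{kl}c_{lj}+o(n)$. Regularity makes the estimate uniform over bounded $c$ and $b$. Hence
\[
\Xi^T(x_*-F^k)=-\beta\sum_lb_{kl}\mathsf z^l+o(\sqrt n),
\]
which gives the formula for $\mathsf z^k$. Since $\|G^TG-\sP\|\to0$ and $\|G^TW\|=o(\sqrt n)$, we have $G^T\mathsf z^k=x_*-F^k+o(\sqrt n)$. This gives the formula for $\mathsf R^k$.
\end{IEEEproof}

Apply the lemma to \eqref{eq:amp}, conditionally on $(\Ups,W)$. It gives $\|z^r\|^2/m=1+\beta\|x_*-x^r\|^2/n+o(1)$. It also shows that $R^r-x_*$ is asymptotically a combination of the $\xi_j$ with this variance. The uniform law of large numbers now proves \eqref{eq:se} by induction.

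\section{Proof of Proposition~\ref{prop:pyth}}\label{app:pyth}
We first show that a field is insensitive to nearby sites, simultaneously for all configurations. Let $\omega^{i,a}$ be $\omega$ with site $i$ set to $a$, and let $e_i$ be the $i$th coordinate vector.

\begin{lemma}\label{lem:insens}
There are sets $\mathcal A_n$ of matrices of norm at most $K$, with $\bbP(A\in\mathcal A_n)\to1$, such that the following holds along every sequence with $A\in\mathcal A_n$ and $\|y\|\le K\sqrt n$. First, $\max_i|\|Ae_i\|-1|\to0$. Second, let $V$ be a field of a program, or one of its vectors $F^k$ with $k\ge1$. The program may depend on $(A,y)$. For every fixed $L$,
\[
\max_\omega\frac1n\sum_i\max_{a\in\Omega,\ |j-i|\le L}|V_j(\omega^{i,a})-V_j(\omega)|\to0 .
\]
\end{lemma}
\begin{IEEEproof}
\emph{Linear programs.} Let $y=0$ and $\sF^k=\sum_{l<k}D_{kl}u^l$, where the matrices $D_{kl}$ have entries bounded by $Ce^{-c|i-j|}$. Then $\mathsf R^k=J^kF^0$ for a matrix $J^k=J^k(A,D)$. We claim that, in probability,
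\begin{equation}\label{eq:deloc}
\sup_D\frac1n\sum_i\|J^ke_i\|_\infty\to0 .
\end{equation}

Take deterministic sequences $D$, $B$ and $\zeta$, with $\|B\|\le1$ and $\zeta\in\{\pm1\}^n$. By Lemma~\ref{lem:cond} with $x_*=0$, $W=0$ and $F^0=\zeta$, the vector $J^k\zeta$ is asymptotically a bounded combination of the $\xi_j$. Thus $\zeta^TBJ^k\zeta=o(n)$ in probability. Averaging over $\zeta$ on the event $\|A\|\le K$ gives $\tr(BJ^k)=o(n)$ in probability.

On that event, $\tr(BJ^k)$ is a $C$-Lipschitz function of the entries of $\sqrt mA$. Gaussian concentration for a Lipschitz extension gives, for large $n$ and uniformly in $B$ and $D$,
\[
\bbP\big(\|A\|\le K,\ |\tr(BJ^k)|>\eps n\big)\le2e^{-c\eps^2n^2}.
\]
The admissible $D$ have a net of any fixed spectral precision with $e^{O(n)}$ elements. There are at most $(2n+1)^n$ signed partial permutation matrices $B$. By a union bound, $\tr(BJ^k)=o(n)$ uniformly over both classes.

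The matrix $J^k$ has bounded norm, so each row has at most $C/\eps^2$ entries larger than $\eps$ in absolute value. If $\eps n$ columns contained such an entry, we could choose $c\eps^3n$ of these entries in distinct rows and columns. This contradicts the trace bound, which proves \eqref{eq:deloc}. A diagonal argument over $k$ and the decay constants gives sets $\mathcal A_n$ on which \eqref{eq:deloc} holds deterministically. We include the bounds on $\|A\|$ and on the column norms in their definition.

\emph{Frozen coefficients.} Fix $\omega$. Replace all the coefficients $b$ and $b_{kl}$ in \eqref{eq:prog} by constants $b'$ within $C/\sqrt n$ of their values at $\omega$. Let $D_{kl}$ be the Jacobians of the maps $\sF^k$ in this frozen program at $x=x(\omega)$. Their normalized traces are within $O(n^{-1/2})$ of $b'_{kl}$. The Jacobian of $x\mapsto\mathsf R^k(x;b')$ is therefore within $O(n^{-1/2})$ of $J^k(A,D)$.

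A regular map has Taylor remainder of norm at most $C\|\Delta\|_\infty\|\Delta\|$ for an increment $\Delta$. By induction on $k$, for bounded $t$,
\[
\|\mathsf R^k(x+te_i;b')-\mathsf R^k(x;b')-tJ^ke_i\|\le C\sum_{l<k}\|J^le_i\|_\infty+Cn^{-1/2}.
\]
By \eqref{eq:deloc}, the average over $i$ of $\|V(x+te_i;b')-V(x;b')\|_\infty$ tends to zero, uniformly in $\omega$ and $b'$.

\emph{Varying coefficients.} The coefficients at $\omega^{i,a}$ are within $C/\sqrt n$ of those at $\omega$. Round them to an $\eps/\sqrt n$-net of this ball, whose size does not depend on $n$. Rounding changes $V$ by at most $C\eps$. For each net point $b'$, the previous step applies. Moreover $\|V(x;b')-V(\omega)\|\le C$, so this difference has only boundedly many entries larger than $\eps$. The upper limit of the average in the lemma is thus at most $C\eps$, for every $\eps>0$.
\end{IEEEproof}

It suffices to prove the proposition along an arbitrary sequence with $A\in\mathcal A_n$ and $\sd(\nu)\to0$. We write $a\doteq b$ if $(a-b)/n\to0$ in $\nu$-probability.

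Consider programs that contain the required AMP iterates. The triple with $F=x$ has \emph{depth} $0$. Any other triple has depth at least $r$ if its map uses only fields of depth at least $r-1$. Scalars play no part in this definition. A constant vector has infinite depth, and $(x^r,z^r,R^r)$ has depth $r$.

Put $\sigma^0=\delta_\omega$, $\sigma^r=\sigma_{R^{r-1},\eta_{r-1}}$ and $h^r=\eta_rR^r$. We prove by induction that, for every $F$ of depth at least $r$ and every $\phi:\Omega\to\R$,
\begin{equation}\tag{S$_r$}
\sum_iF_i\,\sigma^{r-1}(\phi(\omega_i))\doteq\sum_iF_i\,\sigma^r(\phi(\omega_i)).
\end{equation}

\emph{Step 1: a local criterion for} (S$_{r+1}$). Let $F$ have depth at least $r+1$. Let $b_*$ be the difference of the two sides of (S$_{r+1}$), divided by $n$. This is a scalar. Put $b=(b_*,\eta_0,\dots,\eta_r)$.

Draw $\omega\sim\nu$, then $\omega'\sim\sigma^r$, and view $(\omega',h^0,\dots,h^r,F,b)$ from a uniformly chosen site. Second moments are bounded. Along a subsequence, we therefore obtain a limiting stationary process indexed by $\mathbb Z$. Let $\mathcal C$ be the $\sigma$-field generated by $(\omega'_j)_{j\ne0}$, $h^r$, $F$ and $b$, and write $x(a)=\sqrt s\chi(a)$. Suppose that every such limit satisfies
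\begin{equation}\label{eq:dlr}
\bbP(\omega'_0=a\mid\mathcal C)\propto\pi(\omega'_{-1},a)\,\pi(a,\omega'_1)\,e^{h^r_0x(a)-\eta_rx(a)^2/2}.
\end{equation}
By stationarity this holds at every site. Positive single-site conditional laws determine the conditional laws on all finite intervals \cite[Theorem 1.33]{Georgii}. By Lemma~\ref{lem:chain}, the law of $\omega'_0$ given $(h^r,F,b)$ is then the limit of the one-site marginals of $\sigma^{r+1}$.

Test this statement against $b_*F_0\phi(\omega'_0)$. Since $F_0$ is uniformly integrable, we obtain $\nu(b_*^2)\to0$. This is (S$_{r+1}$).

\emph{Step 2: proof of} (S$_1$). Here $r=0$ and $\omega'=\omega$. Since $\|Ae_i\|\to1$ and $h^0=x+A^T(y-Ax)$, the kernel $K_i$ is uniformly close to the right side of \eqref{eq:dlr}. As $\sd(\nu)\to0$, resampling the chosen site by $K_i$ does not change the limiting law. By Lemma~\ref{lem:insens}, it asymptotically leaves $b$ and every finite window of $(h^0,F)$ unchanged. The limit is therefore invariant under resampling $\omega'_0$ alone by this kernel, which is \eqref{eq:dlr}.

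\emph{Step 3: consequences of} (S$_1$), \dots, (S$_r$). Write $\delta x^r=x^{r-1}-x^r$ and $\delta g^r=g^{r-1}-g^r$. Taking $\phi(a)=x(a)$ gives $\ip{\delta x^r}F\doteq0$ for $F$ of depth at least $r$. Taking $\phi(a)=x(a)^2$ and $F=(1,\dots,1)$ gives $\|x^{r-1}\|^2-\|x^r\|^2\doteq n(v_r-v_{r-1})$. Hence
\begin{equation}\label{eq:dx}
\ip{\delta x^r}{x^{r-1}}\doteq\|\delta x^r\|^2\doteq n(v_r-v_{r-1}).
\end{equation}
Recursion \eqref{eq:amp} gives the exact identity
\[
\eta_r^{-1}\delta g^r=-A\,\delta x^r+\beta v_{r-1}\,\delta g^{r-1},
\]
whose last term is zero when $r=1$.

Let $(F,\mathsf z,\mathsf R)$ have depth at least $r-1$, and take the inner product of this identity with $\mathsf z$. We have $A^T\mathsf z=\mathsf R-F$. The identity map applied to $\mathsf R$ has depth at least $r$, so $\ip{\delta x^r}{\mathsf R}\doteq0$. By induction on $r$, we get $\ip{\delta g^r}{\mathsf z}\doteq\eta_r\ip{\delta x^r}F$. In particular,
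\begin{equation}\label{eq:dg}
\ip{\delta g^r}{\mathsf z}\doteq0\ \text{ at depth at least $r$},\qquad \ip{\delta g^r}{z^{r-1}}\doteq n\eta_r(v_r-v_{r-1}).
\end{equation}
Since $\beta\eta_{r-1}\eta_r(v_r-v_{r-1})=\eta_{r-1}-\eta_r$, summing these orthogonal increments gives \eqref{eq:P1} and \eqref{eq:P2} up to index $r$.

\emph{Step 4: proof of} (S$_{r+1}$) \emph{for $r\ge1$.} Let $\Delta=\eta_{r-1}-\eta_r$. It is nonnegative in the limit, by \eqref{eq:dx}. Let $\psi$ be a regular function of $R^{r-1}$, of fields of depth at least $r$, and of scalars. Append it to the program. Its triple has depth at least $r$, and the second entry of that triple is
\[
y-A\psi+\frac\beta n(\dv_{R^{r-1}}\psi)\,z^{r-1}+\text{(a bounded combination of vectors $\mathsf z$ of depth at least $r$)}.
\]
The vector $y$ is the second entry of the constant triple with $F=0$. So \eqref{eq:dg} gives $\ip{A^T\delta g^r}\psi\doteq\Delta\dv_{h^{r-1}}\psi$. Also $A^T\delta g^r=h^{r-1}-h^r-\Delta x^r-\eta_{r-1}\delta x^r$, and $\ip{\delta x^r}\psi\doteq0$. Therefore
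\begin{equation}\label{eq:stein}
\ip{h^{r-1}-h^r-\Delta x^r}{\psi}\doteq\Delta\dv_{h^{r-1}}\psi .
\end{equation}

Take $F$ and $b$ as in Step 1. Let $\Psi_i$ be a fixed smooth compactly supported function of $h_i^{r-1}$, of $b$, and of a finite window of $(\omega',h^r,F)$ around $i$. Set $\psi_i=\sigma^r(\Psi_i)$, and set $\psi_i=0$ near the ends of the chain. This map is regular by Lemma~\ref{lem:chain}. If $\partial$ denotes the derivative in $h^{r-1}_i$, then
\[
\partial\psi_i=\sigma^r\big(\partial\Psi_i+(x(\omega_i')-x^r_i)\Psi_i\big).
\]
In the local limit, \eqref{eq:stein} becomes
\[
\E\big[(h_0^{r-1}-h_0^r-\Delta x(\omega'_0))\Psi_0-\Delta\,\partial\Psi_0\big]=0 .
\]
This is Stein's characterization of the normal law. Given $\mathcal C$ and $\omega'_0$, the variable $h_0^{r-1}$ is thus $\mathcal N(h^r_0+\Delta x(\omega'_0),\Delta)$. By Bayes' rule, also when $\Delta=0$,
\[
\bbP(\omega'_0=a\mid\mathcal C,h_0^{r-1})\propto\bbP(\omega'_0=a\mid\mathcal C)\,e^{(h_0^{r-1}-h_0^r)x(a)-\Delta x(a)^2/2}.
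\]
On the other hand, $\omega'$ was drawn from $\sigma^r$. The left side is therefore proportional to
\[
\pi(\omega'_{-1},a)\,\pi(a,\omega'_1)\,e^{h_0^{r-1}x(a)-\eta_{r-1}x(a)^2/2}.
\]
Comparing the two expressions gives \eqref{eq:dlr} and completes the induction. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:iso}}\label{app:iso}
Write $\eta=\eta_+$, $v=sM(s\eta)$ and $\kappa=-s^2M'(s\eta)$. Then
\begin{equation}\label{eq:rel}
\beta\eta v=1-\eta,\qquad \beta\eta^2\kappa=\rho .
\end{equation}
All estimates below hold w.h.p., and the constants $c,C$ depend on neither $r$ nor $\ell$.

Apply Lemma~\ref{lem:cond} to AMP started at $\Ups$, through index $r+1$. Put
\[
\hat z=\frac{z^r}{\|z^r\|},\quad Z=\sum_j\ip{\mathsf q_j}{\hat z}\xi_j,\quad R=x_*+\eta^{-1/2}Z,\quad \hat x=f(R,\eta),\quad e=x_*-\hat x .
\]
By that lemma, \eqref{eq:P1} and \eqref{eq:res},
\begin{equation}\label{eq:ref}
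\|R-R^r\|+\|\hat x-x^r\|\le\eps_r\sqrt n,\qquad \big|\|z^r\|^2/m-\eta^{-1}\big|+\res(R,\eta)\le\eps_r .
\end{equation}

For another pair $(R',\eta')$, set
\[
u=f(R',\eta')-\hat x,\qquad U=\|u\|/\sqrt n,\qquad \Delta=v(R',\eta')-v(R,\eta).
\]
Let $\sigma_0=\sigma_{R,\eta}$, $\sigma_1=\sigma_{R',\eta'}$, $\mathcal L=\ln(\sigma_1/\sigma_0)$ and $\sigma_t\propto\sigma_0e^{t\mathcal L}$. Define the positive semidefinite form
\[
(T,T')=\frac1n\int_0^1\Cov_{\sigma_t}(T,T')\,dt .
\]
It satisfies $(\mathcal L,T)=\frac1n(\sigma_1(T)-\sigma_0(T))$. We estimate from both sides the quantity
\[
\mathcal E=(\mathcal L,\mathcal L)+\tfrac1n\|Au\|^2-\eta U^2-\tfrac12\beta\eta^2\Delta^2 .
\]

\emph{Step 1: the upper bound.} Let $(R',\eta')$ be as in the proposition, and put $\delta=\res(R',\eta')+\eps_r$. Subtracting the two sets of TAP equations gives
\[
\eta'(R'-\hat x)-\eta(R-\hat x)=\eta'u-A^TAu+O(\delta\sqrt n),\qquad \eta'-\eta=-\beta\eta\eta'\Delta+O(\delta).
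\]
For large $r$, the pair therefore lies in the compact $\mathcal H$-measurable set
\[
\mathcal K=\{\|\eta'R'-\eta R\|\le C\ell\sqrt n,\ |\eta'-\eta|\le\ell\},
\]
on which $U+|\Delta|\le C\ell$. Up to a constant,
\[
\mathcal L=\ip{\eta'(R'-\hat x)-\eta(R-\hat x)}{x-\hat x}-\tfrac12(\eta'-\eta)\|x-\hat x\|^2 .
\]
It follows that $(\mathcal L,\mathcal L)=\frac12(\eta+\eta')U^2-\frac1n\|Au\|^2+\frac12\beta\eta\eta'\Delta^2+O(\delta)$. Hence
\begin{equation}\label{eq:up}
\mathcal E\le C\ell(U^2+\Delta^2)+C\delta .
\end{equation}
For small $\ell$, the proposition follows once we show that
\begin{equation}\label{eq:low}
\mathcal E\ge c(U^2+\Delta^2)-\eps_r\quad\text{on all of }\mathcal K .
\end{equation}

\emph{Step 2: Gaussian comparison.} We use Gordon's min-max theorem \cite{Gordon,TOH} in the following form. Let $B$, $\xi'_0$ and $\xi_0$ be a matrix and two vectors with independent standard Gaussian entries. If $u(\cdot)$ and $\tau(\cdot)$ are continuous on a compact set, then
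\[
\bbP\big(\exists k:\ \|Bu(k)\|<\tau(k)\big)\le2\,\bbP\big(\exists k:\ \|\xi'_0\|\|u(k)\|-\ip{\xi_0}{u(k)}\le\tau(k)\big).
\]
Condition on $\mathcal H$. The only random term left in $\mathcal E$ is $\frac1n\|\sQ^\perp Au\|^2$. By Lemma~\ref{lem:cond} and Gordon's theorem, it suffices to prove \eqref{eq:low} with $\|\sQ^\perp Au\|$ replaced by $(\|\sP^\perp u\|-\ip{\xi_0}u/\sqrt m)_+$, where $\xi_0$ is a fresh Gaussian vector.

Let $\Pi=I-\hat z\hat z^T$. Up to $o(n)$, the replaced value of $\|Au\|^2$ is
\begin{equation}\label{eq:three}
\ip{\hat z}{Au}^2+\|\Pi Gu+\Pi\Xi^Tu\|^2+\big(\|\sP^\perp u\|-\ip{\xi_0}u/\sqrt m\big)_+^2 .
\end{equation}
By duality,
\[
\big(\|\Pi\Xi^Tu\|^2+\ip{\xi_0}u^2/m\big)^{1/2}=\ip\zeta u/\sqrt m
\]
for some $\zeta=\sum_{j\ge0}c_j\xi_j$. Its coefficient vector has unit norm and is orthogonal to the coefficient vector of $Z$. Define
\[
a_1=\frac{\ip\zeta u}n,\qquad a_2=\frac{\ip eu}n,\qquad a_3=\frac{\ip{R-\hat x}u}n,\qquad V^2=U^2-\beta\eta a_2^2 .
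\]
We have $V^2\ge0$, because $\beta\eta\|e\|^2/n\to1-\eta$.

Recall that $A^Tz^r=R^r-x^r$ and $G^Tz^r=x_*-x^r+o(\sqrt n)$. By \eqref{eq:ref}, up to errors $\eps_rn$,
\[
\ip{\hat z}{Au}^2=n\beta\eta a_3^2,\qquad \|\Pi Gu\|^2+\|\sP^\perp u\|^2=nV^2 .
\]
The triangle inequality in $\R^m\times\R$ now bounds \eqref{eq:three}, divided by $n$, from below by $\beta\eta a_3^2+(V-\sqrt\beta a_1)_+^2-\eps_r$. Put
\[
\alpha_1=\eta\sqrt\beta\,V,\qquad \alpha_2=\beta\eta^2a_2,\qquad \alpha_3=\tfrac12\beta\eta^2\Delta .
\]
Use $t_+^2\ge2\eta Vt-\eta^2V^2$ and \eqref{eq:rel}. The replaced version of $\mathcal E$ then satisfies
\begin{equation}\label{eq:mid}
\mathcal E\ge(\mathcal L,\mathcal L)+\alpha_1^2v-2\alpha_1a_1-\beta\eta^2a_2^2+\beta\eta a_3^2-\tfrac12\beta\eta^2\Delta^2-\eps_r .
\end{equation}

\emph{Step 3: three test functions.} Let
\[
T_1=\ip\zeta x,\qquad T_2=\ip ex,\qquad T_3=\ip{x-\hat x}{x-R}.
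\]
Then $(\mathcal L,T_1)=a_1$, $(\mathcal L,T_2)=a_2$ and $(\mathcal L,T_3)=\Delta+U^2-a_3$. We claim that, uniformly on $\mathcal K$,
\begin{equation}\label{eq:gram}
\big((T_k,T_l)\big)_{k,l\le3}=\operatorname{diag}(v,\ \kappa,\ \kappa+v/\eta)+O(\ell).
\end{equation}

We first compute the covariances under $\sigma_0$. By the uniform law of large numbers, we may treat $Z$ and $\zeta$ as independent standard Gaussian vectors and take expectations. Let $\Sigma$ be the covariance of $x$ under $\sigma_0$. Given $R$, the vectors $\zeta$ and $e$ are independent and centered, with covariances $I$ and $\Sigma$. This gives the off-diagonal entries and the first two diagonal entries.

For the third, $\sigma_0(T_3)=\tr\Sigma$ and $\nabla_Ze=-\sqrt\eta\,\Sigma$. Hence
\[
T_3(x_*)-\tr\Sigma=-\eta^{-1/2}\big(\ip Ze-\dv_Ze\big).
\]
Since $x_*$ has law $\sigma_0$ given $R$, formula \eqref{eq:stein2} yields $\E\Var_{\sigma_0}(T_3)=\E\tr\Sigma/\eta+\E\tr\Sigma^2$.

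The $t$-derivative of $\Cov_{\sigma_t}(T_k,T_l)$ is the joint cumulant of $T_k$, $T_l$ and $\mathcal L$. Each of the three is, up to a constant, a sum of single-site terms. The sup norms of these terms have $\ell^4$ norm at most $Cn^{1/4}$ for $T_k$, and $\ell^2$ norm at most $C\ell\sqrt n$ for $\mathcal L$. Lemma~\ref{lem:chain} and H\"older's inequality bound the derivative by $C\ell n$. This proves \eqref{eq:gram}.

Let $\bar\Sigma=\int_0^1\Cov_{\sigma_t}(x,x)\,dt$. The matrices $\Sigma$ and $\bar\Sigma$ are bounded on $\ell^4$. The same estimate applied to $\ip{(\bar\Sigma+\Sigma)\zeta}{(\bar\Sigma-\Sigma)\zeta}$ gives
\begin{equation}\label{eq:sz}
\|\bar\Sigma\zeta\|^2\le n(\kappa+C\ell).
\end{equation}

\emph{Step 4: completing the square.} Put $T=\sum_k\alpha_kT_k$ and substitute
\[
(\mathcal L,\mathcal L)=2(\mathcal L,T)-(T,T)+(\mathcal L-T,\mathcal L-T)
\]
in \eqref{eq:mid}. The terms with $\alpha_1$ cancel. The terms with $a_2$ sum to $(1-\rho)\beta\eta^2a_2^2$. For the remaining terms, use $\beta\eta a_3^2-2\alpha_3a_3\ge-\alpha_3^2/(\beta\eta)$ and
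\[
\kappa+\frac v\eta+\frac1{\beta\eta}=\frac{1+\rho}{\beta\eta^2},
\]
which follows from \eqref{eq:rel}. We obtain
\begin{equation}\label{eq:last}
\mathcal E\ge(1-\rho)\beta\eta^2\big(a_2^2+\tfrac14\Delta^2\big)+(\mathcal L-T,\mathcal L-T)-C\ell(U^2+\Delta^2)-\eps_r .
\end{equation}

Let $w=\int_0^1\Cov_{\sigma_t}(x,T)\,dt$, and note that $u=\int_0^1\Cov_{\sigma_t}(x,\mathcal L)\,dt$. The covariance of $x$ has bounded norm, so Cauchy--Schwarz gives $\|u-w\|^2/n\le C(\mathcal L-T,\mathcal L-T)$. By \eqref{eq:sz},
\[
\|w\|/\sqrt n\le\sqrt{\rho+C\ell}\;U+C(|a_2|+|\Delta|).
\]
Since $\rho\le\rho_1<1$, for small $\ell$ these bounds imply
\[
U^2\le C\big[(\mathcal L-T,\mathcal L-T)+a_2^2+\Delta^2\big].
\]
Together with \eqref{eq:last}, this proves \eqref{eq:low}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:ent}}\label{app:ent}
We keep the notation $\eta,v,R$ of Appendix~\ref{app:iso}. Estimate \eqref{eq:ref} does not require stability. For $\omega\in\Omega^n$ put $u=x(\omega)-x^r(\Ups)$, and define the $\mathcal H$-measurable set
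\[
\mathcal B=\big\{\omega:\ \|\sP u\|+\|\sQ Au\|\le\eps_r\sqrt n,\ \ |\|u\|^2-nv|\le\eps_rn\big\}.
\]

Draw $\omega\sim\mu$, independently of everything else given $(A,y)$. By the hypothesis and \eqref{eq:spread}, $\E\|x^r(\omega)-x^r(\Ups)\|^2\le\eps_rn$. By \eqref{eq:se}, the vector $x(\omega)-x^r(\omega)$ has squared norm $nv_r^++o(n)$. By \eqref{eq:P1}, its inner products with the finitely many vectors $\mathsf p_j$ and $A^T\mathsf q_j$ are $o(\sqrt n)$. With a suitable choice of $\eps_r$, we thus have $\mu(\mathcal B)\ge1/2$ with probability at least $1-\eps_r$.

We next bound the prior mass of $\mathcal B$. On $\mathcal B$ we have $\ip{R^r-x^r}u=\ip{z^r}{\sQ Au}=O(\eps_rn)$. Also $\|R-f(R,\eta)\|^2/n\to\eta^{-1}-v$. Hence $\eta\|R-x(\omega)\|^2=n+O(\eps_rn)$ on $\mathcal B$. By the definition of $i$ and Lipschitz concentration, uniformly over the coefficients of $Z$,
\[
\frac1n\ln\sum_\omega p(\omega)e^{-\eta\|R-x(\omega)\|^2/2}\to-i(s\eta)-\frac12 .
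\]
It follows that $p(\mathcal B)\le e^{-n\,i(s\eta)+\eps_rn}$ w.h.p.

The vector $y-Ax^r(\Ups)$ lies in the range of $\sQ$. By \eqref{eq:res} and \eqref{eq:ref}, its squared norm is $m\eta+O(\eps_rn)$. On $\mathcal B$ we therefore have
\[
\|y-Ax(\omega)\|^2=m\eta+\|\sQ^\perp Au\|^2+O(\eps_rn).
\]
Lemma~\ref{lem:cond} gives, for $\omega\in\mathcal B$,
\[
\E\big[e^{-\|\sQ^\perp Au\|^2/2}\mid\mathcal H\big]=\big(1+\|\sP^\perp u\|^2/m\big)^{-(m-\operatorname{rank}\sQ)/2}=\eta^{m/2}e^{O(\eps_rn)} .
\]
Sum over $\mathcal B$ and apply Markov's inequality. With probability at least $1-\eps_r$,
\[
\ln\mathcal Z\le-n\,i(s\eta)-\tfrac m2(\eta-\ln\eta)+\eps_rn .
\]
Finally, $\ln\mathcal Z\le0$ always, and $I(X;Y|A)=-\E\ln\mathcal Z-m/2$. Letting $n\to\infty$ and then $r\to\infty$ proves the lemma. \hfill$\blacksquare$

\end{document}
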